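# Asymptotic Behavior of Cox's Partial Likelihood without Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under first and exponential moment conditions, Li, Ren, Yang, and Yu (2018) showed that the negative log-partial likelihood, divided by the sample size $n$, equals $\rho_1\log n$ plus a constant plus $o_p(1)$. Here $\rho_1$ is the probability of observing a failure. We study i.i.d. data from the Cox model with time-independent covariates, conditionally independent censoring and $\rho_1>0$, and impose no moment condition. We obtain an almost sure limit, possibly infinite, for the centered average log-partial likelihood at every coefficient vector. At the true coefficient, the expansion of Li et al. holds if and only if the integer part of the linear predictor has finite entropy among the failures. At that coefficient, apart from one degenerate case, we also prove a central limit theorem about the mean with no further condition. We then give a necessary and sufficient condition for root-$n$ normality about the limiting constant, for which a finite first moment suffices. The results are applied to variable selection criteria.

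*Key words and phrases:* Central limit theorem, Cox model, entropy, generalized cross-validation, partial likelihood, strong law of large numbers.

## 1. Introduction

Inference in the Cox model (Cox (1972)) usually rests on the partial likelihood (Cox (1975)). Estimation uses only its derivatives, but variable selection also uses its value. For instance, the generalized cross-validation (GCV) score for penalized partial likelihood (Tibshirani (1997); Fan and Li (2002)) charges each additional variable an amount proportional to that value. It therefore matters how large the log-partial likelihood is, and for which covariate distributions the answer is valid.

The classical theory (Tsiatis (1981); Andersen and Gill (1982)) treats the estimator and likelihood ratios under moment or boundedness conditions. Kent and O'Quigley (1988) and O'Quigley, Xu, and Stare (2005) studied Kullback–Leibler information gain in the Cox model. Fine (2002) derived normal limits for partial likelihood ratios of nonnested models under regularity conditions. Later work retains strong assumptions: Durot and Musta (2019) use exponential moments, Underwood et al. (2025) use a bounded log relative risk, and both require a positive probability of remaining at risk at the end of the study.

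The closest result to ours is Theorem 1 of Li, Ren, Yang, and Yu (2018), which concerns the value of the log-partial likelihood $\ell_c$ on the whole time axis. It states that
$$-n^{-1}\ell_c(\beta)=\rho_1\log n-\mu_0^T\beta+\mu_1+o_p(1),\tag{1.1}$$
provided that the covariate vector $X$ has a finite mean, $E\exp(X^T\beta)<\infty$, and the integral defining $\mu_1$ exists. To our knowledge, neither the exact range of validity of (1.1) nor the distribution of its remainder at this level of generality has been determined.

In this paper, we settle both questions at the true coefficient $\beta_0$. The rate $\rho_1\log n$ holds almost surely for every covariate distribution. The next term is a finite constant exactly when $\lfloor X^T\beta_0\rfloor$ has finite entropy among the failures. Except in one degenerate case, the fluctuations about the mean are asymptotically normal, and a tail condition decides whether the mean can be replaced by its limit. For other values of $\beta$ we prove a strong law, with a possibly infinite limit, that contains (1.1).

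Finite entropy of the integer part is a condition going back to Rényi (1959). Wu and Verdú (2012) showed that it characterizes finite mutual information in Gaussian noise, and our entropy comparison is an analogue for censored data. The main step in our proofs is to control the change in $\ell_c(\beta_0)$ caused by one additional subject, whatever the covariate distribution. The inequality of Efron and Stein (1981) then reduces $\ell_c(\beta_0)$ to a sum of independent terms.

Section 2 states the limit theorems. Section 3 treats fitted models and selection criteria, and Section 4 gives examples. All theorems are proved in the Appendices.

## 2. Asymptotic Behavior of the Partial Likelihood

Let $T$ be a finite, continuously distributed survival time whose hazard, given $X=x\in\mathbb R^d$, is
$$h(t\mid x)=h_0(t)\exp(x^T\beta_0),\qquad \Lambda_0(t)=\int_0^t h_0(s)\,ds.\tag{2.1}$$
The censoring time $C\in[0,\infty]$ is independent of $T$ given $X$. Put $V=\min(T,C)$ and $\delta=I(T\le C)$, and suppose that $\rho_1=E\delta>0$. We observe i.i.d. copies $O_i=(V_i,\delta_i,x_i)$ of $(V,\delta,X)$. "Model (2.1)" refers to these assumptions and no others. The log-partial likelihood is
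$$\ell_c(\beta)=\sum_{i=1}^n\delta_i\Big\{x_i^T\beta-\log\sum_{j=1}^nI(V_j\ge V_i)e^{x_j^T\beta}\Big\}.\tag{2.2}$$

**Example 1.** Suppose that there is no censoring and $X^T\beta_0$ is constant. Then $\ell_c(\beta_0)=-\log n!$, so that $-n^{-1}\ell_c(\beta_0)=\log n-1+o(1)$. We call this the *degenerate case*. The results below extend Stirling's formula from this case to every model (2.1).

Define
$$W_\beta(t)=E\{I(V\ge t)e^{X^T\beta}\}\in[0,\infty],\qquad U_\beta=e^{X^T\beta}/W_\beta(V).$$
Write $w=e^{X^T\beta_0}$, $W=W_{\beta_0}$ and $U=U_{\beta_0}$. A product with the factor $\delta$ is taken to be zero when $\delta=0$. Set
$$a_n=E\Big\{\delta\log\Big(1+\frac{n-1}{U}\Big)\Big\},\qquad D(\beta)=E\Big(\delta\log\frac{U}{U_\beta}\Big),\qquad K(\beta)=-E(\delta\log U_\beta),$$
the last whenever the expectation exists. Appendix A shows that, under model (2.1), $a_n$ is finite, $D(\beta)\in[0,\infty]$, and $K=K(\beta_0)\in[-\infty,0]$. Finally, define the entropy
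$$\mathcal E(\beta)=\sum_{k\in\mathbb Z}p_k\log(1/p_k),\qquad p_k=P(\delta=1,\ \lfloor X^T\beta\rfloor=k),$$
and let $\mathcal E=\mathcal E(\beta_0)$.

**Theorem 1.** *Under model (2.1), the following statements hold.*

*(a) We have $a_n/\log n\to\rho_1$ and, for every $\beta\in\mathbb R^d$,*
$$-n^{-1}\ell_c(\beta)-a_n\to D(\beta)\quad a.s.\tag{2.3}$$
*In particular, $-\ell_c(\beta)/(n\log n)\to\rho_1$ a.s. at $\beta_0$ and at every $\beta$ with $D(\beta)<\infty$.*

*(b) We have $-n^{-1}\ell_c(\beta_0)-\rho_1\log n\to K$ a.s. Moreover, for a numerical constant $c_0$,*
$$\mathcal E-c_0\le -K\le\mathcal E+2.\tag{2.4}$$
*Hence $-n^{-1}\ell_c(\beta_0)=\rho_1\log n+O_p(1)$ if and only if $\mathcal E<\infty$. In that case, for every $\beta$,*
$$-n^{-1}\ell_c(\beta)-\rho_1\log n\to K(\beta)\in(-\infty,\infty]\quad a.s.\tag{2.5}$$

**Remark 1.** Apply $p\log(1/p)\le p\log(1/q)+q$ with $q=(1+|k|)^{-2}$. This shows that $\mathcal E(\beta)<\infty$ whenever $E\log(1+|X^T\beta|)<\infty$.

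Under the moment conditions of Li et al. (2018), it follows that $\mathcal E<\infty$. Also $K(\beta)<\infty$, because $W_\beta\le Ee^{X^T\beta}$. Then $K(\beta)=-\mu_0^T\beta+\mu_1$, where $\mu_0=E(\delta X)$ and $\mu_1=E\{\delta\log W_\beta(V)\}$. Thus both parts of their Theorem 1 follow, with almost sure convergence and with no assumption on $\mu_1$.

The entropy condition remains sufficient when the Cox model is misspecified.

**Proposition 1.** *Let $(V_i,\delta_i,x_i)$ be i.i.d. with an arbitrary distribution, ties being allowed in (2.2). Then (2.5) holds at every $\beta$ with $\mathcal E(\beta)<\infty$.*

We next describe the remainder at $\beta_0$. Let $\widehat\rho_1=n^{-1}\sum_i\delta_i$ and
$$\widehat K_n=-n^{-1}\ell_c(\beta_0)-\widehat\rho_1\log n,\qquad \tau(x)=P(\delta=1,\ U>x).$$
Let $\sigma_n^2$ and $\sigma^2$ be the variances of
$$\phi_n=w\Lambda_0(V)+\delta\log\Big(\frac1n+\frac{n-1}{nU}\Big)\qquad\text{and}\qquad\phi=w\Lambda_0(V)-\delta\log U,$$
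with $\sigma^2=\infty$ if $E\phi^2=\infty$.

**Theorem 2.** *Assume model (2.1), and exclude the degenerate case.*

*(a) We have $\sigma_n^2\to\sigma^2\in(0,\infty]$, $n\operatorname{var}(\widehat K_n)/\sigma_n^2\to1$, and*
$$\sqrt n\,(\widehat K_n-E\widehat K_n)/\sigma_n\xrightarrow{d}N(0,1).$$

*(b) Let $\mathcal E<\infty$ and $0<\gamma\le1/2$. Then $\widehat K_n-K=O_p(n^{-\gamma})$ if and only if $\tau(x)=O(x^{-\gamma})$ as $x\to\infty$.*

*(c) Let $\mathcal E<\infty$. Then $\sqrt n(\widehat K_n-K)$ converges in distribution to a normal law with mean zero if and only if*
$$\tau(x)=o(x^{-1/2})\quad\text{as }x\to\infty.\tag{2.6}$$
*In that case $\sigma^2<\infty$ and the limit is $N(0,\sigma^2)$. Both $\mathcal E<\infty$ and (2.6) hold if $E(\delta|X^T\beta_0|)<\infty$.*

**Remark 2.** The first moment assumption of Li et al. (2018) thus determines the remainder in (1.1) at $\beta_0$. If $\rho_1<1$, the term $(\widehat\rho_1-\rho_1)\log n$ dominates, and
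$$\frac{\sqrt n}{\log n}\{-n^{-1}\ell_c(\beta_0)-\rho_1\log n-K\}\xrightarrow{d}N\{0,\rho_1(1-\rho_1)\}.$$

## 3. Fitted Partial Likelihood and Variable Selection

Selection criteria evaluate $\ell_c$ at estimated coefficients. Li et al. (2018) assumed the behavior of these fitted values, both in their approximation to GCV and in their Condition (E4). Here we derive it.

### 3.1. Definition and Notation

For $\alpha\subseteq\{1,\dots,d\}$, let $B_\alpha$ be the set of vectors supported in $\alpha$, and let $\alpha_0$ be the support of $\beta_0$. Put $\widehat\ell_\alpha=\sup_{B_\alpha}\ell_c$ and $D_\alpha=\inf_{B_\alpha}D$, and define
$$\mathrm{GCV}(\alpha)=\frac{-\widehat\ell_\alpha}{n(1-|\alpha|/n)^2},\qquad \mathrm{GIC}_{\kappa_n}(\alpha)=-2\widehat\ell_\alpha+\kappa_n|\alpha|.$$
We use the following identifiability condition.

**(I)** There is no $v\ne0$ for which $X^Tv$ is almost surely constant on $\{\delta=1\}$.

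### 3.2. Theoretical Property

**Theorem 3.** *Assume model (2.1).*

*(a) Let $d$ be fixed and let (I) hold. Then $-n^{-1}\widehat\ell_\alpha-a_n\to D_\alpha$ a.s. for every $\alpha$, and $D_\alpha=0$ if and only if $\alpha\supseteq\alpha_0$. Almost surely, for all large $n$, every subset minimizing $\mathrm{GCV}$, or minimizing $\mathrm{GIC}_{\kappa_n}$ with $\kappa_n=o(n)$, contains $\alpha_0$.*

*(b) Let $d$, $X$ and $\beta_0$ depend on $n$, with the law of $(T,C,X^T\beta_0)$ fixed. If $d=o(n)$, then*
$$\sup_{\beta:\ \ell_c(\beta)\ge\ell_c(0)}\Big|\frac{-\ell_c(\beta)}{n\log n}-\rho_1\Big|\xrightarrow{P}0.$$
*If $d\log n=o(\sqrt n)$, then parts (b) and (c) of Theorem 2 remain true when $\sup_\beta\ell_c(\beta)$ replaces $\ell_c(\beta_0)$ in $\widehat K_n$.*

Suppose that $\mathcal E<\infty$ and (I) holds. By part (a), the limits $c_\alpha$ of $-n^{-1}\widehat\ell_\alpha-\rho_1\log n$ exist and equal $K+D_\alpha$, and $c_\alpha>c_{\alpha_0}$ for every underfitted model. This is Condition (E4), except that (E4) also asks for $c_\alpha>0$. That sign requirement should be dropped, since $c_\alpha\le K(0)=E\{\delta\log W_0(V)\}<0$, where $W_0(t)=P(V\ge t)$.

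A global maximizer of a penalized partial likelihood satisfies $\ell_c(\beta)\ge\ell_c(0)$ if the penalty is nonnegative and vanishes at zero. For these estimators, part (b) gives, uniformly in the tuning parameter, the limit from which Li et al. (2018) obtained the effective GCV penalty $4\rho_1\log n$. Theorem 3 makes no claim about overfitting.

## 4. Examples

In these examples $h_0\equiv1$ and there is no censoring. Thus $W$ is the density of $T$, and $\xi=wT$ is standard exponential and independent of $X$.

**Example 4.1 (Mutual information).** The logarithm of the ratio of the conditional to the marginal density of $T$ is $\log U-\xi=-\phi$. Hence $K=-1-I(X;T)$, where $I(X;T)$ is the mutual information.

Now take $\beta_0=1$ and $P(X=-k)\propto1/(k\log^2k)$ for $k\ge2$. The relative risk is bounded, but $\mathcal E=\infty$. Almost surely, $-\ell_c(\beta_0)/(n\log n)\to1$, while $-n^{-1}\ell_c(\beta_0)-\log n\to-\infty$.

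**Example 4.2 (Sharpness of the first moment).** Let $\beta_0=1$ and let $X$ be standard Cauchy. Then $\mathcal E<\infty$, although both moment conditions for (1.1) fail. Inequality (C.2) below, with $y=\sqrt x$, gives $\tau(x)=O(x^{-1/2})$.

For a lower bound, let $f(s)=e^sW(e^s)$ be the density of $\log T=\log\xi-X$. Since $1+s^2\le2(1+a^2)\{1+(s-a)^2\}$, we have $f(s)\le c/(1+s^2)$ for some $c$. Thus $U=\xi/f(\log T)>x$ whenever $1\le\xi\le e$ and $|X|>1+\sqrt{cx}$. So $\tau(x)$ has exact order $x^{-1/2}$.

By Theorem 2, $\sqrt n(\widehat K_n-K)$ is bounded in probability but has no centered normal limit. No moment of order less than one can therefore replace the first moment in Theorem 2(c).

**Example 4.3 (Infinite divergence).** Let $\beta_0=0$, let $X$ be standard exponential, and take $\beta>1$, so that $D(\beta)=\infty$. The largest covariate among the last $\lceil\epsilon n\rceil$ subjects to fail is $\{1+o_p(1)\}\log n$, and that subject belongs to the risk sets of all the remaining subjects. Since $\epsilon$ is arbitrary, $-\ell_c(\beta)/(n\log n)\ge\beta-o_p(1)$. The restriction $D(\beta)<\infty$ in the last assertion of Theorem 1(a) cannot be omitted.

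## Appendices

### Appendix A: Proof of Theorem 1

The variable $\xi=w\Lambda_0(T)$ is standard exponential and independent of $(X,C)$. Almost surely, therefore, $\Lambda_0(T_i)$ differs from $\Lambda_0(C_i)$, from $\Lambda_0(V_j)$ for $j\ne i$, and from every atom of the law of $\Lambda_0(V)$. So replacing $(T,C)$ by $(\Lambda_0(T),\Lambda_0(C))$ changes neither $\delta$, nor $\ell_c$, nor $U_\beta$ on $\{\delta=1\}$. Whenever model (2.1) is assumed, we take $\Lambda_0(t)=t$. Then $wV\le\xi$.

Let $Y(t)=I(V\ge t)$. Conditioning on $(X,C)$ gives, for $f\ge0$,
$$E\{\delta f(X,V)\}=\int_0^\infty E\{wY(t)f(X,t)\}\,dt.\tag{A.1}$$
In particular $\int W=\rho_1$. For $t>0$ and $k\ge1$, we have $E\{w^kY(t)\}\le\sup_{u>0}u^ke^{-ut}<\infty$. Also $W_\beta(V)>0$ a.s. Hence $0<U<\infty$ a.s. on $\{\delta=1\}$. By (A.1),
$$E(\delta/U)\le\rho_1,\qquad E(\delta U_\beta/U)\le\rho_1.\tag{A.2}$$
Since $\log u\le u-1$, it follows that $a_n<\infty$, $K\in[-\infty,0]$ and $D(\beta)\in[0,\infty]$.

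Let $\mathcal F_0$ be generated by all the $(x_i,C_i)$. In the natural filtration enlarged by $\mathcal F_0$, the process $N_i(t)=\delta_iI(V_i\le t)$ has intensity $w_iY_i(t)$. We use two standard facts.

First, if the $g_i\ge0$ are predictable and $\int_0^{V_i}g_i\,dt<\infty$ a.s., then
$$E\Big[\prod_ig_i(V_i)^{\delta_i}\exp\Big\{-\sum_i\int_0^{V_i}(g_i-1)w_i\,dt\Big\}\,\Big|\,\mathcal F_0\Big]\le1.\tag{A.3}$$
This is the likelihood ratio supermartingale inequality (Brémaud (1981, Chap. VI)).

Second, let $R$ and $R^{(i)}$ be square integrable functions of independent $O_1,\dots,O_n$, with $R^{(i)}$ not depending on $O_i$. Then $\operatorname{var}(R)\le\sum_iE(R-R^{(i)})^2$. This is the Efron–Stein inequality (Boucheron, Lugosi, and Massart (2013, Theorem 3.1)).

**Lemma 1.** *For any distribution of $(V,\delta,X)$, any $\beta$ and any $x>0$,*
$$P(\delta=1,U_\beta>x)\le\sum_k\min(p_k,e/x),\qquad E(\delta\log^+U_\beta)\le\mathcal E(\beta)+2.$$

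*Proof.* Since $W_\beta$ is nonincreasing, $\{t:W_\beta(t)\le c\}$ is empty or a half-line. By monotone convergence, $E[e^{X^T\beta}I\{W_\beta(V)\le c\}]\le c$.

On the event $\{\lfloor X^T\beta\rfloor=k,\ U_\beta>x\}$, we have $e^{X^T\beta}\ge e^k$ and $W_\beta(V)\le e^{k+1}/x$. This event therefore has probability at most $e/x$, which gives the first bound. The second follows from $\int_1^\infty\min(p,e/x)x^{-1}dx=p\log(1/p)+2p$. ∎

Let $F_n=-\ell_c(\beta_0)$, computed from the first $n$ observations, with $F_0=0$. Put
$$S_n(t)=\sum_{j\le n}w_jY_j(t),\qquad \psi_n(O)=\delta\log\{1+(n-1)/U\}+wV.$$
Since $0\le\psi_n\le\log n+\delta\log^+(1/U)+\xi$, (A.2) gives $\|\psi_n\|_4=O(\log n)$.

**Lemma 2.** *The sequence $F_n$ is nondecreasing, $n^{-1}EF_n-a_n\to0$, and*
$$E\{F_n-F_{n-1}-\psi_n(O_n)\}^2\to0,\qquad \operatorname{var}\Big\{F_n-\sum_{i\le n}\psi_n(O_i)\Big\}=o(n).\tag{A.4}$$

*Proof.* Subject $n$ contributes its own term and enlarges the earlier risk sets. Thus
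$$F_n-F_{n-1}=\delta_n\log\frac{S_n(V_n)}{w_n}+J_n,\qquad J_n=\sum_{j<n}\int_0^{V_n}g(t)\,dN_j(t),$$
where $g=\log(1+w_n/S_{n-1})$ if $S_{n-1}>0$, and $g=0$ otherwise. Both terms are nonnegative.

The first term equals $\delta_n\log\{1+(n-1)/U_n\}+\delta_n\log Q_n$, where $U_n$ is the value of $U$ for subject $n$ and
$$Q_n=\frac{w_n+S_{n-1}(V_n)}{w_n+(n-1)W(V_n)}.$$
Given $O_n$ with $\delta_n=1$, the variable $Q_n$ has mean one and tends to one in probability. By (A.1) and exchangeability, with $0/0=0$,
$$E(\delta_n/Q_n)\le\rho_1+(n-1)\int_0^\infty W(t)\,E\frac{w_nY_n(t)}{S_n(t)}\,dt\le2\rho_1.$$
As $(\log q)^4$ is bounded by a multiple of $q+1/q$, the variables $\delta_n\log Q_n$ are bounded in $L^4$. They therefore tend to zero in $L^2$. By symmetry,
$$n^{-1}EF_n=a_n+E(\delta_n\log Q_n)=a_n+o(1).$$

For the second term, condition on $O_n$. The process $\sum_{j<n}N_j$ has intensity $S_{n-1}$, so the martingale isometry gives
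$$E(J_n-w_nV_n)^2\le2E\int_0^{V_n}g^2S_{n-1}\,dt+2E\Big\{\int_0^{V_n}(w_n-gS_{n-1})\,dt\Big\}^2.$$
For $u\ge0$, both $\log(1+u)$ and $\log^2(1+u)$ are at most $u$. Hence both integrands lie in $[0,w_n]$.

Replace $O_n$ by a single independent copy $O$, which does not change the expectations. For $0<t<V$ we have $W(t)>0$, so $S_{n-1}(t)\to\infty$ a.s. and both integrands tend to zero. Since $wV\le\xi$, dominated convergence gives $E(J_n-w_nV_n)^2\to0$. This proves the first part of (A.4).

The same bounds show that $F_n\in L^2$. Apply the Efron–Stein inequality to $R=F_n-\sum_{i\le n}\psi_n(O_i)$, with $R^{(n)}=F_{n-1}-\sum_{i<n}\psi_n(O_i)$ and the other $R^{(i)}$ defined symmetrically. This gives the second part of (A.4). ∎

The next two lemmas use bracketing of likelihood ratios, in the spirit of Wong and Shen (1995), and the neighborhood argument of Wald (1949). For $i\in R\subseteq\{1,\dots,n\}$, let
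$$\pi_i(\beta,R)=1\Big/\sum_{j\in R}e^{(x_j-x_i)^T\beta}.$$
Write $R(t)=\{j:V_j\ge t\}$ and $R_i=R(V_i)$, and set
$$L_i(\beta)=\log\frac{\pi_i(\beta_0,R_i)}{\pi_i(\beta,R_i)},\qquad G_n(\beta)=\frac{\ell_c(\beta_0)-\ell_c(\beta)}n=\frac1n\sum_i\delta_iL_i(\beta).$$

**Lemma 3.** *For $n\ge2$ and $x,M>0$, each of the following holds with probability at least $1-e^{-x}$:*
$$\sup_\beta\ell_c(\beta)-\ell_c(\beta_0)\le7d\log n+1+x,\tag{A.5}$$
$$\sup_\beta\sum_i\delta_i\{-L_i(\beta)-M\}^+\le7d\log n+2ne^{-M}+x.\tag{A.6}$$

*Proof.* Condition on $\mathcal F_0$. Suppose that numbers $r_i(R)>0$ satisfy $\sum_{i\in R}r_i(R)\le c$ for all $R$, where $c\ge1$. In (A.3) take
$$g_i(t)=\frac{r_i(R)}{\pi_i(\beta_0,R)\sum_{j\in R}r_j(R)}\quad\text{at }R=R(t).$$
Then $\sum_i(g_i-1)w_iY_i=0$, and so
$$E\prod_i\{r_i(R_i)/\pi_i(\beta_0,R_i)\}^{\delta_i}\le c^n.\tag{A.7}$$

For a given $\beta$, let
$$u_{ij}=\min\{n^{-3}\lfloor n^3e^{(x_j-x_i)^T\beta}\rfloor,\ n^2\},\qquad q_i(R)=1\Big/\sum_{j\in R}u_{ij}.$$
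If $u_{ij}=n^2$ for some $j\in R$, then $q_i\le n^{-2}$. Otherwise the denominators of $q_i$ and $\pi_i$ are at least one and differ by at most $n^{-2}$. In either case,
$$\pi_i(\beta,R)\le q_i(R)\le\pi_i(\beta,R)+n^{-2},$$
so that $\sum_{i\in R}q_i(R)\le1+1/n$.

The array $(u_{ij})$ is determined by which of the inequalities $(x_j-x_i)^T\beta\ge\log(k/n^3)$, for $i\ne j$ and $1\le k\le n^5$, hold. A system of $m$ linear inequalities in $d$ unknowns has at most $(m+1)^d$ such patterns, by the lemma of Sauer (1972). Hence at most $n^{7d}$ arrays occur.

For (A.5), apply (A.7) with $r_i=q_i$, then Markov's inequality, and take a union over the arrays. For (A.6), do the same with $r_i=\pi_i(\beta_0,\cdot)+e^{-M}q_i$ and $c=1+2e^{-M}$, noting that $\exp[\{-L_i(\beta)-M\}^+]\le r_i(R_i)/\pi_i(\beta_0,R_i)$. ∎

**Lemma 4.** *For every $\beta$ and every real $c<D(\beta)$, there is an $\epsilon>0$ such that*
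$$\liminf_n\inf_{\|\beta'-\beta\|\le\epsilon}G_n(\beta')>c\quad a.s.$$

*Proof.* Let $\chi_M(y)=\max\{-M,\min(y,M)\}$, so that $y\ge\chi_M(y)-(-y-M)^+$. Put
$$w^+=e^{X^T\beta+\epsilon\|X\|},\qquad w^-=\min(e^{X^T\beta-\epsilon\|X\|},1/\epsilon).$$
Define $S_n^-$ and $W^-$ as $S_n$ and $W$, using the weight $w^-$. For $\|\beta'-\beta\|\le\epsilon$,
$$L_i(\beta')\ge\log\frac{w_iS_n^-(V_i)}{w_i^+S_n(V_i)}.$$

Let $t^*=\sup\{t:P(V\ge t)>0\}$. The failure times lie in $(0,t^*)$ a.s. On compact subintervals of $(0,t^*)$, the functions $W$ and $W^-$ are bounded away from zero. There, by the Glivenko–Cantelli theorem with integrable weights, $S_n/n\to W$ and $S_n^-/n\to W^-$ uniformly, a.s.

The function $\chi_M$ is bounded, increasing and Lipschitz. The strong law, together with (A.6) at $x=2\log n$ and the Borel–Cantelli lemma, now shows that the lower limit in the lemma is a.s. at least
$$E\big[\delta\,\chi_M\{\log(UW^-(V)/w^+)\}\big]-2e^{-M}.$$
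As $\epsilon\downarrow0$, we have $W^-(V)/w^+\uparrow1/U_\beta$. The display therefore tends to $D(\beta)$ on letting $\epsilon\downarrow0$ and then $M\to\infty$. ∎

**Proof of part (a).** Dominated convergence and (A.2) give $a_n/\log n\to\rho_1$. By Lemma 2,
$$\operatorname{var}(F_n)=O(n\log^2n),\qquad EF_n-EF_{n-1}=O(\log n).$$
Chebyshev's inequality and the Borel–Cantelli lemma give $(F_n-EF_n)/n\to0$ a.s. along $n=k^2$. Since $F_n$ is monotone and $EF_{(k+1)^2}-EF_{k^2}=O(k\log k)$, this extends to all $n$. Thus (2.3) holds at $\beta_0$.

It remains to prove that $G_n(\beta)\to D(\beta)$. By Lemma 4, we need only the upper bound when $D(\beta)<\infty$. In that case $W_\beta(V)<\infty$ a.s. on $\{\delta=1\}$. By (A.1) and monotonicity, $W_\beta(t)<\infty$ for all $t>0$.

For $0<t\le\max_iV_i$, let
$$g(t)=\frac{W(t)\sum_je^{x_j^T\beta}Y_j(t)}{W_\beta(t)S_n(t)}.$$
Then
$$nG_n(\beta)=\sum_i\delta_i\log(U_i/U_{\beta,i})+\sum_i\delta_i\log g(V_i).$$
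The first sum is $nD(\beta)+o(n)$ a.s. By (A.3), Markov's inequality and the Borel–Cantelli lemma, the second is eventually at most
$$2\log n+\int(g-1)S_n\,dt=2\log n+\sum_i\Big\{e^{x_i^T\beta}\int_0^{V_i}\frac{W}{W_\beta}\,dt-w_iV_i\Big\}.$$
Each of the two terms in braces has mean $\int W=\rho_1$. The right side is therefore $o(n)$ a.s. ∎

**Proof of part (b).** We have
$$a_n-\rho_1\log n=E[\delta\log\{n^{-1}+(1-n^{-1})/U\}].$$
Monotone convergence, applied separately on $\{U\le1\}$ and $\{U>1\}$, shows that this tends to $K$. The limits in (b) now follow from part (a), since $K(\beta)=K+D(\beta)$ when $K$ is finite. The upper bound in (2.4) follows from Lemma 1.

For the lower bound, let
$$\omega(u)=e^{-u}-e^{-eu},\qquad\Omega(z)=\int_0^z\omega(u)\,du,\qquad q_k=\int_0^\infty W(t)\,\omega(e^kt)\,dt.$$
The sum $\sum_{k\in\mathbb Z}\omega(e^kt)$ telescopes to one, so $\sum_kq_k=\rho_1=\sum_kp_k$. Gibbs' inequality gives $\mathcal E\le\sum_kp_k\log(1/q_k)$.

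On $\{\delta=1,\lfloor X^T\beta_0\rfloor=k\}$, we have $w/e\le e^k\le w$ and $wV=\xi$. As $W$ is nonincreasing,
$$q_k\ge W(V)e^{-k}\,\Omega(e^kV)\ge\Omega(\xi/e)/U.$$
Since $\Omega<1$, this yields $\mathcal E\le-K+c_0$ with $c_0=-E\log\Omega(\xi/e)$. This constant is finite because $\Omega$ is increasing and $\Omega(z)\sim(e-1)z^2/2$ as $z\downarrow0$. ∎

### Appendix B: Proof of Proposition 1

In this appendix $w$, $W$, $U$ and $S_n$ are evaluated at $\beta$, and $\eta=X^T\beta$. By Lemma 1, $K(\beta)\in(-\infty,\infty]$. Since $(\widehat\rho_1-\rho_1)\log n\to0$ a.s., it suffices to show that
$$A_n=n^{-1}\sum_i\delta_i\log\{S_n(V_i)/(nw_i)\}\to K(\beta)\quad a.s.$$

For the upper bound, we may suppose that $K(\beta)<\infty$. Let
$$y_i=\frac{\sum_{j\ne i}w_jY_j(V_i)}{(n-1)W(V_i)}.$$
For $n\ge1/\epsilon$ and $\delta_i=1$, concavity gives
$$\log\frac{S_n(V_i)}{nw_i}\le\log\Big(\epsilon+\frac{y_i}{U_i}\Big)\le\log\Big(\epsilon+\frac1{U_i}\Big)+\frac{y_i-1}{1+\epsilon U_i}.$$
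The average $n^{-1}\sum_i\delta_i(y_i-1)/(1+\epsilon U_i)$ is a U-statistic with an integrable kernel of mean zero. It therefore tends to zero a.s. (Serfling (1980, Sec. 5.4)). Thus $\limsup A_n\le E\{\delta\log(\epsilon+1/U)\}$, which decreases to $K(\beta)$ as $\epsilon\downarrow0$.

For the lower bound, let $H_m=\{W_0(V)\ge1/m,\ |\eta|\le m\}$, where $W_0(t)=P(V\ge t)$. Then $P(H_m)\uparrow1$. Consider first the terms of $A_n$ whose observations fall in $H_m$. Replace the weights in $S_n$ by $\min(w_j,M)$. The resulting average converges uniformly to a function bounded away from zero on $\{t:W_0(t)\ge1/m\}$. Letting $M\to\infty$, we find that these terms have lower limit at least $-E\{\delta I(H_m)\log U\}$. This tends to $K(\beta)$ as $m\to\infty$.

Let $n_k$ count the remaining failures with $\lfloor\eta\rfloor=k$, and order them by decreasing $V$. The $r$th of them has $S_n(V_i)/w_i\ge r/e$. Use $n_k!\ge(n_k/e)^{n_k}$, and then $p\log p\ge p\log q-q$ with $q=\epsilon p_k$. The remaining terms contribute at least
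$$\sum_k\frac{n_k}n\Big(\log\frac{n_k}n-2\Big)\ge\sum_k\frac{n_k}n\{\log(\epsilon p_k)-2\}-\epsilon.$$
Because $\mathcal E(\beta)<\infty$, the strong law applies, and the right side tends a.s. to
$$E[\delta I(H_m^c)\{\log(\epsilon p_{\lfloor\eta\rfloor})-2\}]-\epsilon.$$
This tends to zero on letting $m\to\infty$ and then $\epsilon\downarrow0$. ∎

### Appendix C: Proof of Theorem 2

**Proof of part (a).** We have $\phi_n\to\phi$ and $|\phi_n|\le\xi+\delta|\log U|$. If $E\phi^2<\infty$, dominated convergence gives $\sigma_n^2\to\sigma^2$. Otherwise, Fatou's lemma applied to $\{\phi_n(O_1)-\phi_n(O_2)\}^2/2$ gives $\sigma_n^2\to\infty$.

To see that $\sigma>0$, suppose that $\phi=c$ a.s. Given $(X,C)$, the time $T$ has a positive density on $(0,\infty)$. So, for almost every $(X,C)$,
$$W(t)=we^{c-wt}\quad\text{for almost every }t\in(0,C).$$
Comparing two such identities near $t=0$ shows that $w$ equals a constant $w_*$ on $\{C>0\}$. Then $W(t)=w_*e^{-w_*t}P(C\ge t)$ for $t>0$, and letting $t\downarrow0$ gives $e^c=P(C>0)$.

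On $\{\delta=0\}$ we have $c=wC\ge0$. If this event had positive probability, we would get $c=0$, and hence both $P(C>0)=1$ and $P(C=0)>0$. So there is no censoring and $w$ is constant, which is the excluded case.

Since $\phi_n=\psi_n-\delta\log n$, (A.4) gives
$$\sqrt n(\widehat K_n-E\widehat K_n)=n^{-1/2}\sum_i\{\phi_n(O_i)-E\phi_n\}+\Delta_n,\qquad E\Delta_n^2\to0.$$
This proves the assertion about the variance. Moreover,
$$\frac{E(\phi_n-E\phi_n)^4}{n\sigma_n^4}=O\Big(\frac{\log^4n}n\Big),$$
so Lyapunov's theorem gives the normal limit. ∎

The remaining parts require bounds on the bias. The argument uses Jensen's inequality and the superadditivity of relative entropy. Related bounds occur in the soft covering problem of information theory (Hayashi (2006); Yassaee (2019)).

**Lemma 5.** *If $\mathcal E<\infty$ and $n\ge2$, then $b_n=E\widehat K_n-K$ satisfies*
$$\frac{\tau(n+1)}6\le b_n\le\int_0^\infty\frac{\tau(x)}{n+x}\,dx.\tag{C.1}$$

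*Proof.* By symmetry, $b_n=E[\delta_n\log\{S_n(V_n)/(nW(V_n))\}]$. Jensen's inequality given $O_n$ bounds this by $E\{\delta\log(1+U/n)\}$, which equals the integral in (C.1).

For $t>0$ with $W(t)>0$, let $z_i=w_iY_i(t)/W(t)$ and $\bar z=n^{-1}\sum_iz_i$. The $z_i$ have mean one and finite moments of all orders. By (A.1) and exchangeability,
$$b_n=\int W(t)\,E(\bar z\log\bar z)\,dt.$$
The variables $y_i=E(\bar z\mid z_i)=1+(z_i-1)/n$ are independent, are at least $1/2$, and have mean one. From $\log u\le u-1$ we get $E\{\bar z\log(\prod_iy_i/\bar z)\}\le0$. Therefore
$$E(\bar z\log\bar z)\ge\sum_iE(\bar z\log y_i)=nE(y_1\log y_1-y_1+1).$$

The function $y\log y-y+1$ is nonnegative, and by convexity it is at least $(y-1)/3$ for $y\ge2$. If $z_1>n+1$, then $y_1>2$ and $n(y_1-1)\ge z_1/2$. So the last display is at least $E\{z_1I(z_1>n+1)\}/6$. Integrating against $W(t)\,dt$ and using (A.1) gives $\tau(n+1)/6$. ∎

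**Proof of parts (b) and (c).** The function $\tau$ is bounded and nonincreasing, and $\int_0^\infty x^{-\gamma}(n+x)^{-1}dx$ is a constant multiple of $n^{-\gamma}$. Hence (C.1) shows that $b_n=O(n^{-\gamma})$ if and only if $\tau(x)=O(x^{-\gamma})$. The same holds with $o$ in place of $O$.

If $\tau(x)=O(x^{-\gamma})$, then this bound and (A.2) give $\delta\log U\in L^2$, so that $\sigma<\infty$. Sufficiency in (b) and (c) now follows from part (a).

Conversely, part (a) gives $P(\widehat K_n-K\ge b_n)\to1/2$. Since $b_n\ge0$, the relation $\widehat K_n-K=O_p(n^{-\gamma})$ forces $b_n=O(n^{-\gamma})$. This proves (b).

Suppose that $\sqrt n(\widehat K_n-K)$ has a centered normal limit. Then $\sqrt n\,b_n$ is bounded and $\sigma<\infty$. Along any subsequence on which $\sqrt n\,b_n\to b$, the limit law is $N(b,\sigma^2)$, so $b=0$. Thus $b_n=o(n^{-1/2})$, which gives (2.6).

Finally, at most $2y+2$ intervals $[k,k+1)$ meet $[-y,y]$. Lemma 1 therefore gives
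$$\tau(x)\le e(2y+2)/x+P(\delta=1,\ |X^T\beta_0|>y).\tag{C.2}$$
If $E(\delta|X^T\beta_0|)<\infty$, then $\mathcal E<\infty$ by the argument of Remark 1, and the last probability is $o(1/y)$. Taking $y=\epsilon\sqrt x$ gives $\limsup\sqrt x\,\tau(x)\le2e\epsilon$ for every $\epsilon>0$. ∎

### Appendix D: Proof of Theorem 3

**Proof of part (a).** Suppose that $D(\beta)=0$. By (A.2),
$$0=E\{\delta\log(U_\beta/U)\}\le E\{\delta(U_\beta/U-1)\}\le0,$$
so $U_\beta=U$ a.s. on $\{\delta=1\}$. For almost every $(X,C)$, therefore,
$$X^T(\beta-\beta_0)=\log\{W_\beta(t)/W(t)\}\quad\text{for almost every }t\in(0,C).$$
Comparing these identities near $t=0$ shows that $X^T(\beta-\beta_0)$ is constant on $\{C>0\}$, and hence on $\{\delta=1\}$. By (I), $\beta=\beta_0$.

Let $B$ be compact. Lemma 4 and a finite subcover give $\liminf_n\inf_BG_n\ge\inf_BD$ a.s. They also show that this lower limit exceeds a positive constant if $\beta_0\notin B$.

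Apply this to the unit sphere about $\beta_0$. Since $G_n$ is convex and $G_n(\beta_0)=0$, there is a $c>0$ such that, a.s. for all large $n$,
$$G_n(\beta)\ge c\|\beta-\beta_0\|\quad\text{whenever }\|\beta-\beta_0\|\ge1.$$
Next take $B=B_\alpha\cap\{\|\beta-\beta_0\|\le r\}$ with $r$ arbitrarily large. It follows that $\liminf_n\inf_{B_\alpha}G_n\ge D_\alpha$ a.s., and that this lower limit is positive if $\beta_0\notin B_\alpha$.

Theorem 1(a), applied along a minimizing sequence for $D$ in $B_\alpha$, gives $\limsup_n\inf_{B_\alpha}G_n\le D_\alpha$. So $\inf_{B_\alpha}G_n\to D_\alpha$ a.s., and $D_\alpha>0$ exactly when $\alpha\not\supseteq\alpha_0$. Adding (2.3) at $\beta_0$ gives the stated limit.

Since $0\le-\widehat\ell_\alpha\le-\ell_c(0)\le n\log n$, both $\mathrm{GCV}(\alpha)$ and $\mathrm{GIC}_{\kappa_n}(\alpha)/(2n)$ equal $-n^{-1}\widehat\ell_\alpha+o(1)$. Each of the finitely many underfitted models therefore eventually has a larger score than $\alpha_0$. ∎

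**Proof of part (b).** The law of $\ell_c(\beta_0)$ is that arising from a fixed model (2.1) with the single covariate $X^T\beta_0$. Inequality (A.5) holds for every $d$, and gives
$$0\le\sup_\beta\ell_c(\beta)-\ell_c(\beta_0)=O_p(d\log n).$$
Uniformly over $\beta$ with $\ell_c(\beta)\ge\ell_c(0)$, we thus have
$$-\ell_c(\beta_0)-O_p(d\log n)\le-\ell_c(\beta)\le n\widehat\rho_1\log n.$$
The first claim follows from Theorem 1(a). If $d\log n=o(\sqrt n)$, maximization changes $\widehat K_n$ by $o_p(n^{-1/2})$, which proves the second. ∎
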